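\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{\bf Sharp Dependence of Exact Controls on the Target\\ for Linear Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a linear stochastic differential equation is $L^p$-exactly controllable, $1<p<\infty$, by controls whose drift part is only integrable in time. We ask how regularly the control can depend on the target. For constant coefficients there are two possibilities. If the diffusion control matrix is surjective, the dependence can be bounded and linear. Otherwise, the optimal modulus of continuity on the unit ball of targets is of order $\delta\sqrt{\log(e/\delta)}$, whatever $p$ is, although the state can still be made Lipschitz in the target. The same modulus is optimal for random coefficients when the state coefficients are bounded, the diffusion contains no control, and the drift control matrix is surjective. The upper bound comes from a singular feedback that confines the tracking error to a random funnel.
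\end{abstract}

\noindent{\bf Keywords:} Controlled stochastic differential equation, $L^p$-exact controllability, modulus of continuity, funnel control, backward stochastic differential equation.

\medskip
\noindent{\bf AMS subject classification:} 93B05, 60H10, 60G44, 46B80

\section{Introduction}

Fix $T>0$. Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\bF=\{\cF_t\}$ be its augmented natural filtration. We are concerned with the system
\begin{equation}\label{sys}
dX(t)=\big[A(t)X(t)+B(t)u(t)\big]dt+\sum_{k=1}^d\big[C_k(t)X(t)+D_k(t)u(t)\big]dW_k(t),\qquad t\in[0,T],
\end{equation}
with state in $\R^n$ and control in $\R^m$. The coefficients are progressively measurable, and $A,C_1,\dots,C_d$ are bounded. We stack $D_1,\dots,D_d$ into one $nd\times m$ matrix $D$, and define $C$ in the same way. Following Wang--Yang--Yong--Yu \cite{WYYY}, let $\cU^p[0,T]$ consist of the progressively measurable controls with
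$$
\|u\|_{\cU^p}=\Big[\E\Big(\int_0^T|Bu|\,dt\Big)^p\Big]^{1/p}+\Big[\E\Big(\int_0^T|Du|^2dt\Big)^{p/2}\Big]^{1/p}<\infty .
$$
The system is {\it $L^p$-exactly controllable} by $\cU^p[0,T]$ if such controls steer every $x\in\R^n$ to every target $\xi\in L^p_{\cF_T}(\Omega;\R^n)$. This is a statement about existence. We ask the corresponding question about stability: {\it if the target moves by $\delta$, how far must the control move?}

\medskip

For square-integrable controls and targets the question has an immediate answer, because the control of least norm is linear in the target. In that class, however, exact controllability is restrictive. For constant coefficients it forces $\rank D=nd$; see Peng \cite{Peng} and the recent classification of L\"u--Wang \cite{LW}, and see Liu--Peng \cite{LP} for time-varying coefficients. L\"u--Yong--Zhang \cite{LYZ} found that the rank condition is no longer necessary if controls are merely integrable in time: every $\xi\in L^p_{\cF_T}$ is the time integral of an adapted process. Building on this, \cite[Theorem 3.2]{WYYY} shows that \eqref{sys} is $L^p$-exactly controllable by $\cU^q[0,T]$, $1<q<p$, when $D=0$ and $BB^\top$ is uniformly positive definite. Related results for mean-field systems are in Goreac--Li--Zhang \cite{GLZ}. Biagini--\v Zitkovi\'c \cite{BZ} characterized the targets that have square-integrable representations.

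In the larger class, the Bartle--Graves theorem \cite{BG} gives a continuous choice of control, and a selection theorem is used in \cite{LYZ} to obtain continuity in the time horizon. Neither gives a rate. A linear choice should not be expected, by analogy with Peetre's theorem \cite{Peetre} that the trace map from $W^{1,1}$ onto $L^1$ has no bounded linear right inverse. The bounded variation extensions that Hyt\"onen--Ros\'en \cite{HR} construct from dyadic martingales are nonlinear as well. Lipschitz and uniformly continuous right inverses of abstract quotient maps are studied in \cite{GK,Kalton}. We know of no earlier work that determines the rate for a stochastic control system.

\medskip

In this paper we show that, for every $p\in(1,\infty)$, giving up the rank condition costs the factor $\sqrt{\log(e/\delta)}$. More precisely, we prove the following for targets in the unit ball.
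\begin{itemize}
\item Suppose that, with positive probability, $\rank D(t)<nd$ on a set of times of positive measure in every left neighborhood of $T$. Then any choice of exact controls has modulus of continuity at least $c\,\delta\sqrt{\log(e/\delta)}$ (Theorem \ref{lower}).
\item If $D=0$ and $\rank B=n$, one choice attains this order for all $\delta$, and its state process is Lipschitz in the target (Corollary \ref{D0}). The coefficients may be random.
\item If the coefficients are constant and the system is $L^p$-exactly controllable by $\cU^p[0,T]$, the same conclusion holds whenever $\rank D<nd$, while a bounded linear choice exists when $\rank D=nd$ (Theorem \ref{const}).
\end{itemize}
Among such constant-coefficient systems, Peng's rank condition therefore characterizes those whose controls can be Lipschitz in the target.

The lower bound uses targets revealed in about $\log(1/\delta)$ successive stages of decreasing size. Its first step, smoothing a map that is Lipschitz only above a given scale, is borrowed from Bourgain's discretization argument \cite{Bourgain}. For the upper bound we track the martingale $\E[\xi\,|\,\cF_t]$ with a gain that blows up at the boundary of a funnel. In deterministic control this idea is due to Ilchmann--Ryan--Sangwin \cite{IRS}. Here the funnel is random and is built from the target by a backward stochastic differential equation (BSDE). The main work is to compare the controls for two different funnels in the $L^1$ norm in time.

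\medskip

Section 2 fixes the notation. Section 3 proves the lower bound. Section 4 proves the upper bound for $dX=u\,dt$, and Section 5 transfers it to \eqref{sys}.

\section{Preliminaries}

All processes are progressively measurable. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\E_\tau=\E[\,\cdot\,|\cF_\tau]$. The norm of $L^p_\bF(\Omega;L^s(0,T))$ is
$$
\|\varphi\|_{p,s}=\big\|\,\|\varphi\|_{L^s(0,T)}\big\|_p,\qquad s=1,2,\infty .
$$
For $z=(z_1,\dots,z_d)$ with scalar or vector entries, $z\,dW$ means $\sum_kz_k\,dW_k$. The letter $K$ denotes constants that do not depend on targets, controls or $\delta$. BDG stands for the Burkholder--Davis--Gundy inequalities. Our standing hypothesis is the following.

\medskip
{\bf(H1)} The processes $A,C$ are bounded; $B,D$ are arbitrary progressively measurable processes.
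\medskip

Under (H1), for $p\ge1$, $x\in\R^n$ and $u\in\cU^p[0,T]$, equation \eqref{sys} has a unique solution with $X(0)=x$, and
\begin{equation}\label{apriori}
\|X(\cdot\,;x,u)\|_{p,\infty}\le K\big(|x|+\|u\|_{\cU^p}\big);
\end{equation}
see \cite[Proposition 2.2]{WYYY}. Controls at distance zero in $\cU^p[0,T]$ are identified.

\begin{definition}
A {\it steering map} is a map $S:L^p_{\cF_T}(\Omega;\R^n)\to\cU^p[0,T]$, not necessarily linear or continuous, such that $X(T;0,S\xi)=\xi$ for all $\xi$. Its {\it modulus} is
$$
\omega_S(\delta)=\sup\big\{\|S\xi-S\xi'\|_{\cU^p}:\ \|\xi\|_p\le1,\ \|\xi'\|_p\le1,\ \|\xi-\xi'\|_p\le\delta\big\},\qquad0<\delta\le1.
$$
The {\it optimal modulus} of the system is $\omega_*(\delta)=\inf_S\omega_S(\delta)$.
\end{definition}

The control $S(\xi-X(T;x,0))$ steers $x$ to $\xi$. Hence a steering map exists if and only if the system is $L^p$-exactly controllable by $\cU^p[0,T]$. Upper bounds will be expressed through
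$$
\Psi(\delta,R)=\delta\sqrt{\log(e+R/\delta)},\qquad\Psi(0,R)=0.
$$
This function is continuous, nondecreasing in each variable, and homogeneous of degree one.

We shall use two classical inequalities.

\begin{lemma}\label{GF}
Let $1\le p<\infty$, and let $f,g$ be nonnegative processes.

{\rm(i)} If $\eta\ge0$ is a random variable and $\E_\tau\int_\tau^Tf\,dt\le\E_\tau\eta$ for all stopping times $\tau\le T$, then $\|f\|_{p,1}\le p\|\eta\|_p$.

{\rm(ii)} If $M$ is a constant and $\E_\tau\int_\tau^Tg^2dt\le M$ for all stopping times $\tau\le T$, then $\|fg\|_{p,1}\le p\sqrt{2M}\,\|f\|_{p,2}$.
\end{lemma}

\begin{proof}
Part (i) is the Garsia--Neveu lemma \cite[Chapter VI]{DM}. Under the hypothesis of (ii), Fefferman's inequality \cite[Chapter 2]{Kaz} reads $\E\int_0^Tfg\,dt\le\sqrt{2M}\,\|f\|_{1,2}$. Applied to ${\bf1}_E{\bf1}_{(\tau,T]}f$ with $E\in\cF_\tau$, it gives the hypothesis of (i) for $fg$, with $\eta=\sqrt{2M}\,\|f\|_{L^2(0,T)}$.
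\end{proof}

\section{A Lower Bound}

We assume that the diffusion is not fully controlled near the terminal time.

\medskip
{\bf(H2)} With probability $\vartheta>0$, the set $\{s\in(t,T):\rank D(s)<nd\}$ has positive Lebesgue measure for every $t<T$.
\medskip

The core of the argument is finite-dimensional.

\begin{lemma}\label{finite}
Let $N\ge2$ and $0<\delta\le e^{-8N}$. Let $\Phi:\R^N\to\R^N$ be a bounded Borel map such that
\begin{align}
&|\Phi(a)-\Phi(b)|_1\le L\big(|a-b|+\delta\big)&&\text{for all }a,b\in\R^N,\label{Fa}\\
&|\Phi_j(a)-a_j|\le\delta&&\text{if }|a|\le1\text{ and }a_i=0\text{ for all }i>j.\label{Fb}
\end{align}
Then $L\ge\sqrt N/200$.
\end{lemma}

\begin{proof}
We may assume $L\le\sqrt N$. Let $\gamma$ be a standard Gaussian vector in $\R^N$, and put $\widetilde\Phi(a)=\E\,\Phi(a+\delta\gamma)$. For a unit vector $v$, the variable $\ip\gamma v$ is independent of $\gamma^\perp=\gamma-\ip\gamma vv$. Therefore
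$$
\partial_v\widetilde\Phi(a)=\delta^{-1}\E\Big[\ip\gamma v\big(\Phi(a+\delta\gamma)-\Phi(a+\delta\gamma^\perp)\big)\Big],
$$
and \eqref{Fa} gives $|\partial_v\widetilde\Phi(a)|_1\le2L$. Averaging over Gaussian directions, we obtain
\begin{equation}\label{gradup}
\sum_{j=1}^N|\nabla\widetilde\Phi_j(a)|=\sqrt{\pi/2}\;\E|\partial_\gamma\widetilde\Phi(a)|_1\le3L\sqrt N .
\end{equation}
Also $|\widetilde\Phi-\Phi|_1\le L\delta(\sqrt N+1)\le2N\delta$. So \eqref{Fb} holds for $\widetilde\Phi$ with $3N\delta$ on the right.

For $s\in[0,1]^N$ define $a(s)$ by $a_j=2^{-j}s_1\cdots s_j$, and put $a_0=1$. Then $|a(s)|\le1$. Fix $j<N$, and let $f(s)=\widetilde\Phi_j(a(s))$. We have $|f|\le3N\delta$ on the face $s_j=0$, and $|f-a_j|\le3N\delta$ on the face $s_{j+1}=0$. Since $a_j$ does not depend on $s_{j+1}$,
$$
a_j\le|f|+|f-a_j|\le6N\delta+\int_0^1|\partial_{s_j}f|\,ds_j+\int_0^1|\partial_{s_{j+1}}f|\,ds_{j+1}.
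$$
Both $|\partial_{s_j}a|$ and $|\partial_{s_{j+1}}a|$ are at most $a_{j-1}$. Integrating in $(s_j,s_{j+1})$ gives
$$
\frac{a_{j-1}}4\le6N\delta+2a_{j-1}\int_0^1\!\!\int_0^1|\nabla\widetilde\Phi_j(a(s))|\,ds_j\,ds_{j+1}.
$$
The mean of $\log(1/a_{j-1})$ over the cube is $(j-1)(1+\log2)\le2N$. Hence $a_{j-1}\ge e^{-4N}\ge48N\delta$ on a set of measure at least $1/2$, and on this set the double integral is at least $1/16$. Thus $\int|\nabla\widetilde\Phi_j(a(s))|\,ds\ge1/32$. Summing over $j<N$ and using \eqref{gradup}, we get $(N-1)/32\le3L\sqrt N$.
\end{proof}

\begin{theorem}\label{lower}
Let {\rm(H1)} and {\rm(H2)} hold, and let $1<p<\infty$. There is $c>0$ such that every steering map satisfies
$$
\omega_S(\delta)\ge c\,\delta\sqrt{\log(e/\delta)},\qquad0<\delta\le1.
$$
\end{theorem}

\begin{proof}
Constant targets and \eqref{apriori} give $\omega_S(\delta)\ge\delta/K$. So we may assume that $\delta\le e^{-16}$ and $\omega=\omega_S(\delta)<\infty$. Put $N=\lfloor\frac18\log(1/\delta)\rfloor$. Subdividing a segment shows that, on the unit ball,
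\begin{equation}\label{chain}
\|S\xi-S\xi'\|_{\cU^p}\le\frac\omega\delta\big(\|\xi-\xi'\|_p+\delta\big).
\end{equation}
In particular $R=\sup_{\|\xi\|_p\le1}\|X(\cdot\,;0,S\xi)\|_{1,\infty}$ is finite.

\smallskip
{\it Step 1. Targets orthogonal to the diffusion control.} Choose an $\R^{nd}$-valued process $z$ with $D^\top z=0$, such that $|z|=1$ where $\rank D<nd$ and $z=0$ elsewhere. For instance, normalize the first nonzero column of the orthogonal projection onto $\ker D^\top$.

Given $t<T$, (H2) provides $t'\in(t,T)$ and $M>0$ such that $M^2\int_t^{t'}|z|^2ds\ge1$ with probability at least $\vartheta/2$. Stop the martingale $M\int_t^\cdot z\,dW$ when its norm or its quadratic variation first reaches $1$, and at $t'$ at the latest. Call its final value $\eta$ and its final quadratic variation $[\eta]$. Then
$$
|\eta|\le1,\qquad[\eta]\le1,\qquad2\E|\eta|^2=\E\big(|\eta|^2+[\eta]\big)\ge\vartheta/2 .
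$$
We shall take such variables $\eta_1,\dots,\eta_N$ on successive intervals $[t_j,t_j']$, with $t_j'<t_{j+1}<T$. Put
$$
\xi_a=c_1\sum_{j=1}^N\frac{a_j\eta_j}{\E|\eta_j|^2},\qquad a\in\R^N.
$$
By BDG, we can fix $c_1>0$, depending only on $p$, $n$ and $\vartheta$, so that $\|\xi_a\|_p\le|a|$. By orthogonality, $\E\ip{\eta_j}{\xi_a}=c_1a_j$.

Let $|a|\le1$, $u=S\xi_a$ and $X=X(\cdot\,;0,u)$. The variable $\eta_j$ is orthogonal to $X(t_j)$. Since $D^\top z=0$, it is also orthogonal to $\int_{t_j}^TDu\,dW$. The state equation therefore gives
\begin{equation}\label{pair}
\Big|c_1a_j-\E\Big\langle\eta_j,\int_{t_j}^TBu\,dt\Big\rangle\Big|
\le\E\Big|\int_{t_j}^TAX\,dt+\int_{t_j}^TCX\,dW\Big|\le KR\sqrt{T-t_1}.
\end{equation}

\smallskip
{\it Step 2. Choice of the times.} Take $t_1$ so that the right side of \eqref{pair} is at most $c_1\delta/3$. Let $\mathcal G$ be the finite set of points of $\frac\delta{3N}\mathbb Z^N$ in the unit ball. Once $\eta_1,\dots,\eta_j$ are chosen, $\xi_a$ is determined for all $a$ supported in the first $j$ coordinates. Take $t_{j+1}\in(t_j',T)$ so that
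\begin{equation}\label{tail}
\E\int_{t_{j+1}}^T|B\,S\xi_a|\,dt\le c_1\delta/3\qquad\text{for all such }a\in\mathcal G.
\end{equation}

\smallskip
{\it Step 3. Conclusion.} For $a\in\R^N$, obtain $\hat a\in\mathcal G$ by projecting $a$ onto the unit ball and rounding each coordinate toward zero. Then $|\hat a-\hat b|\le|a-b|+\delta$. Define
$$
\Phi_j(a)=\frac1{c_1}\,\E\Big\langle\eta_j,\int_{t_j}^{t_{j+1}}B\,S\xi_{\hat a}\,dt\Big\rangle .
$$
Estimates \eqref{pair} and \eqref{tail} give \eqref{Fb}. The intervals do not overlap and $|\eta_j|\le1$, so \eqref{chain} gives \eqref{Fa} with $L=2\omega/(c_1\delta)$. Lemma \ref{finite} yields $\omega\ge c_1\delta\sqrt N/400$.
\end{proof}

\begin{remark}
The proof uses the controls only through $\|\cdot\|_{\cU^1}$. The bound therefore persists if $S$ takes values in a larger class $\cU^q[0,T]$, $1\le q<p$, and its modulus is measured in the weaker norm of that class.
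\end{remark}

\section{The System $dX=u\,dt$}

This section is devoted to the following result.

\begin{theorem}\label{integrator}
Let $1<p<\infty$. There is a map $S_0:L^p_{\cF_T}(\Omega;\R^n)\to L^p_\bF(\Omega;L^1(0,T;\R^n))$ with $S_00=0$ and $\int_0^TS_0\xi\,dt=\xi$, such that for all $\xi,\xi'$,
\begin{align}
\|S_0\xi-S_0\xi'\|_{p,1}&\le K\,\Psi\big(\|\xi-\xi'\|_p,\ \|\xi\|_p+\|\xi'\|_p\big),\label{S0a}\\
\Big\|\int_0^\cdot(S_0\xi-S_0\xi')\,dt\Big\|_{p,\infty}&\le K\|\xi-\xi'\|_p.\label{S0b}
\end{align}
\end{theorem}

We work coordinate by coordinate, so let $n=1$. We first reach $\int_0^T\zeta\,dW$ up to an error $\varepsilon>0$, where $\zeta$ is a bounded $\R^d$-valued process. We compare two such data $(\zeta,\varepsilon)$ and $(\zeta',\varepsilon')$. Objects built from the second carry a prime, and $\Delta f=f-f'$. Put
$$
\delta=\|\Delta\zeta\|_{p,2}+|\Delta\varepsilon|,\qquad R=\|\zeta\|_{p,2}+\|\zeta'\|_{p,2}+\varepsilon+\varepsilon'.
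$$
In this section $K$ depends only on $p$, and $K_0$ denotes absolute constants. Two energy estimates will rest on the following identity, valid for vectors $\nu,\nu'$ and numbers $y,y'>0$:
\begin{equation}\label{identity}
(y-y')\Big(\frac{|\nu|^2}y-\frac{|\nu'|^2}{y'}\Big)=|\nu-\nu'|^2-yy'\Big|\frac\nu y-\frac{\nu'}{y'}\Big|^2 .
\end{equation}

\subsection{The funnel}

Fix $\alpha\in(0,1/4]$ with $r=1+2\alpha<p$. The BSDE
$$
dv=-r\alpha\,(v\vee\varepsilon^r)^{1-2/r}|\zeta|^2dt+\gamma\,dW,\qquad v(T)=\varepsilon^r,
$$
has a bounded Lipschitz generator. Its unique solution $v$ is bounded and satisfies $v\ge\varepsilon^r$. Put $\sigma=v^{1/r}$ and $\beta=\gamma/(r\sigma^{r-1})$. By It\^o's formula,
\begin{equation}\label{funnel}
d\sigma=-\alpha\frac{|\nu|^2}\sigma\,dt+\beta\,dW,\qquad\sigma(T)=\varepsilon,\qquad\text{where }\nu=(\zeta,\beta)\in\R^{2d}.
\end{equation}
We also write $a=(a_1,a_2)=(\zeta/\sigma,\beta/\sigma)$ and $H_0=\sigma\sigma'|\Delta a|^2$. Note that $\int_0^T|a|^2dt<\infty$ a.s.

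\begin{lemma}\label{Lfunnel}
We have $\|\Delta\sigma\|_{p,\infty}+\|\Delta\nu\|_{p,2}+\|\sqrt{H_0}\|_{p,2}\le K\delta$ and $\|\sigma\|_{p,\infty}\le K(\|\zeta\|_{p,2}+\varepsilon)$.
\end{lemma}

\begin{proof}
Let $V=|\Delta\sigma|^2+\int_0^\cdot|\Delta\zeta|^2dt$, a bounded process. By \eqref{funnel} and \eqref{identity},
\begin{equation}\label{dV}
dV=h\,dt+2\Delta\sigma\,\Delta\beta\,dW,\qquad h=(1-2\alpha)|\Delta\nu|^2+2\alpha H_0 .
\end{equation}
For a constant $s>0$, the drift of $(V+s)^{r/2}$ is
$$
\frac r2(V+s)^{r/2-1}\Big[h-(2-r)\frac{|\Delta\sigma|^2|\Delta\beta|^2}{V+s}\Big].
$$
It is nonnegative because $2-r=1-2\alpha$. Letting $s\downarrow0$, we see that $V^{r/2}$ is a submartingale. Doob's inequality in $L^{p/r}$ gives
$$
\|\sqrt V\|_{p,\infty}\le K\|\sqrt{V(T)}\|_p\le K\delta .
$$
Since $|\Delta\beta|^2\le2h$, equation \eqref{dV}, BDG with exponent $p/2$ and the Cauchy--Schwarz inequality show that $I=\|\sqrt h\|_{p,2}$ satisfies $I\le K(\delta+\sqrt{\delta I})$. By stopping we may assume $I<\infty$, so $I\le K\delta$. This proves the first estimate. For the second, take $(\zeta',\varepsilon')=(0,\varepsilon)$, for which $\sigma'\equiv\varepsilon$.
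\end{proof}

\subsection{The feedback}

Let $\kappa$ be a gain, depending only on $p$, and large enough for the finitely many requirements below. We want the tracking error $Y=\int_0^\cdot\zeta\,dW-\int_0^\cdot u\,dt$ to stay in $(-\sigma,\sigma)$. We use the feedback
\begin{equation}\label{feedback}
u=\kappa\,(J_--J_+),\qquad J_\pm=\frac{|\nu|^2}{y_\pm},\qquad y_\pm=\sigma\pm Y .
\end{equation}
In terms of $\rho=Y/\sigma$, the closed loop equation is
\begin{equation}\label{rho}
d\rho=\big[\chi-\kappa|a|^2g(\rho)\big]dt+b\,dW,\qquad\rho(0)=0,
\end{equation}
where
$$
b=a_1-\rho a_2,\qquad\chi=\alpha\rho|a|^2-\ip{a_2}b,\qquad g(\rho)=\frac1{1-\rho}-\frac1{1+\rho}.
$$
On compact subsets of $(-1,1)$, the drift and the diffusion are Lipschitz in $\rho$, with constants proportional to $|a|^2$ and $|a|$. So \eqref{rho} has a unique solution up to the exit time from $(-1,1)$.

There is no exit. Indeed, $|b|^2\le2|a|^2$ and $|\chi|\le2|a|^2$. The nonnegative function $-\log(1-\rho^2)$ has first derivative $g$ and second derivative at most $2+2g^2$. Its drift along \eqref{rho} is therefore at most
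$$
|a|^2\big(2|g|-\kappa g^2+2+2g^2\big)\le3|a|^2\qquad\text{if }\kappa\ge3 .
$$
After stopping $\int_0^\cdot|a|^2dt$, the maximal inequality for supermartingales shows that $-\log(1-\rho^2)$ stays bounded a.s. Thus $u$ is defined on $[0,T]$, and
\begin{equation}\label{miss}
\Big|\int_0^T\zeta\,dW-\int_0^Tu\,dt\Big|=|Y(T)|<\varepsilon .
\end{equation}

\begin{lemma}\label{Lfeedback}
Let $H_\pm=y_\pm y_\pm'\,|\nu/y_\pm-\nu'/y_\pm'|^2$. Then $\|\Delta Y\|_{p,\infty}+\|\sqrt{H_\pm}\|_{p,2}\le K\delta$.
\end{lemma}

\begin{proof}
Put $H=H_++H_-$ and
$$
\Theta=\sigma\sigma'|\Delta\rho|^2,\qquad\Gamma=H_0+\big(|a|^2+|a'|^2\big)\Theta .
$$
The vector $(1+\rho')a-(1+\rho)a'$ equals $(1+\rho)\Delta a-a\Delta\rho$. Its squared norm, multiplied by $\sigma\sigma'$, equals $(1+\rho)(1+\rho')H_+\le4H_+$. Hence $|a|^2\Theta\le8H_0+8H_+$. The same holds for $a'$, so
\begin{equation}\label{Gamma}
\Gamma\le K_0(H_0+H).
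\end{equation}
By It\^o's formula, $\Theta$ has diffusion coefficient $\sigma\sigma'[\,|\Delta\rho|^2(a_2+a_2')+2\Delta\rho\,\Delta b\,]$ and drift
\begin{align*}
&\sigma\sigma'\Big[|\Delta\rho|^2\big(\ip{a_2}{a_2'}-\alpha|a|^2-\alpha|a'|^2\big)+|\Delta b|^2+2\Delta\rho\,\Delta\chi+2\Delta\rho\ip{\Delta b}{a_2+a_2'}\Big]\\
&\qquad-2\kappa\,\sigma\sigma'\Delta\rho\;\Delta\big(|a|^2g(\rho)\big).
\end{align*}
With $\bar a=|a|+|a'|$, we have
$$
|\Delta b|\le K_0\big(|\Delta a|+\bar a|\Delta\rho|\big),\qquad|\Delta\chi|\le K_0\,\bar a\big(|\Delta a|+\bar a|\Delta\rho|\big).
$$
So the first line of the drift is at most $K_0\Gamma$, and the squared diffusion coefficient is at most $K_0\Theta\Gamma$. Applying \eqref{identity} to the vectors $a,a'$ and the numbers $1\pm\rho$, $1\pm\rho'$ shows that the second line equals $2\kappa(2H_0-H)$. By \eqref{Gamma}, for large $\kappa$,
$$
\Theta(t)+\kappa\int_0^tH\,ds\le5\kappa\int_0^tH_0\,ds+N(t),
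$$
where $N$ is a local martingale with $N(0)=0$ and $d\langle N\rangle\le K_0\Theta(H_0+H)\,dt$.

Let $M=\|\sqrt\Theta\|_{p,\infty}$, $I=\|\sqrt H\|_{p,2}$ and $I_0=\|\sqrt{H_0}\|_{p,2}$. By stopping we may assume that they are finite. Taking square roots and using BDG, we find a constant $K_1$, depending on $p$ but not on $\kappa$, such that
$$
M+\sqrt\kappa\,I\le K_1\big(\sqrt\kappa\,I_0+\sqrt{M(I_0+I)}\big)\le K_1\sqrt\kappa\,I_0+\frac M2+\frac{K_1^2}2(I_0+I).
$$
If $\sqrt\kappa\ge K_1^2$, this gives $M+I\le KI_0$. Finally, $|\Delta Y|\le|\Delta\sigma|+\sqrt\Theta$, and Lemma \ref{Lfunnel} completes the proof.
\end{proof}

The next lemma measures how much control is spent at each distance from the walls of the funnel. It is the source of the logarithm.

\begin{lemma}\label{Loccupation}
For every stopping time $\tau\le T$ and every $\cF_\tau$-measurable $\lambda>0$,
\begin{align}
\E_\tau\int_\tau^TJ_\pm{\bf1}_{\{y_\pm\le\lambda\}}\,dt&\le K\lambda,\label{O1}\\
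\E_\tau\int_\tau^T\frac{J_\pm}{y_\pm+\lambda}\,dt&\le K\log\Big(1+\frac{\sigma(\tau)}\lambda\Big).\label{O2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mu>0$ be $\cF_\tau$-measurable. For $y>0$ put
$$
f(y)=\frac y{y+\mu},\qquad\phi(y)=\frac\mu{y(y+\mu)^2}.
$$
Then $\partial_yf=y\phi$ and $-2\phi\le\partial_y^2f\le0$. Moreover $\phi$ is decreasing and $\phi(y/2)\le8\phi(y)$. We work on $[\tau,T]$. By \eqref{funnel}, the drift of $f(\sigma)$ is at most $-\alpha\phi(\sigma)|\nu|^2$.

Let $w=\sigma(1-\rho^2)$. By \eqref{funnel} and \eqref{rho}, its diffusion coefficient has norm at most $4|\nu|$, and its drift is at least
$$
\sigma|a|^2\big(2\kappa\rho g(\rho)-K_0\big)\ge\big(4\kappa\rho^2-K_0\big)\frac{|\nu|^2}w .
$$
Hence the drift of $f(w)$ is at least $(4\kappa\rho^2-K_2)\phi(w)|\nu|^2$, for an absolute constant $K_2$. Take $\kappa\ge K_2+1$. Where $|\rho|\ge1/2$, this drift is at least $\phi(w)|\nu|^2$. Where $|\rho|<1/2$, we have $\phi(w)\le8\phi(\sigma)$. It follows that the nonnegative process
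$$
\frac{8(K_2+1)}\alpha f(\sigma)-f(w)
$$
has drift at most $-\phi(w)|\nu|^2$. Since $y_\pm\ge w/2$, we conclude that
$$
\E_\tau\int_\tau^T\frac{\mu\,J_\pm}{(y_\pm+\mu)^2}\,dt=\E_\tau\int_\tau^T\phi(y_\pm)|\nu|^2dt\le K\frac{\sigma(\tau)}{\sigma(\tau)+\mu}.
$$
The choice $\mu=\lambda$ gives \eqref{O1}. Taking $\mu=s\lambda$ and integrating against $ds/s$ over $(1,\infty)$ gives \eqref{O2}.
\end{proof}

\subsection{Proof of Theorem \ref{integrator}}

Fix one of the signs $\pm$ and drop it from $y_\pm$ and $J_\pm$. For $\lambda>0$ put
$$
\mathcal E=|\Delta\nu|+\sqrt{H_\pm},\qquad\ell=\frac J{y+\lambda}+\frac{J'}{y'+\lambda}.
$$
We claim the pointwise inequality
\begin{equation}\label{pointwise}
|J-J'|\le3\,\mathcal E\sqrt\ell+J{\bf1}_{\{y\le\lambda\}}+J'{\bf1}_{\{y'\le\lambda\}} .
\end{equation}
By symmetry assume $y\ge y'$. There is nothing to prove if $y\le\lambda$. So let $y>\lambda$, which gives $|\nu|/y\le\sqrt{2\ell}$. If also $y'>\lambda$, then
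$$
|J-J'|=\Big|\Big\langle\Delta\nu,\frac\nu y\Big\rangle+\Big\langle\nu',\frac\nu y-\frac{\nu'}{y'}\Big\rangle\Big|
\le|\Delta\nu|\frac{|\nu|}y+\frac{|\nu'|}{y'}\sqrt{H_\pm}\le\mathcal E\sqrt{2\ell}.
$$
If $y'\le\lambda$, then $J=\ip{\Delta\nu}{\nu/y}+\ip\nu{\nu'}/y\le\mathcal E\sqrt{2\ell}+(J+J')/2$. Hence $-J'\le J-J'\le2\mathcal E\sqrt{2\ell}$. This proves \eqref{pointwise}.

Assume $\delta>0$, and apply \eqref{pointwise} with the continuous nondecreasing threshold
$$
\lambda(t)=\frac\delta R\,\sup_{s\le t}\big(\sigma(s)+\sigma'(s)\big).
$$
By Lemma \ref{Lfunnel}, $\|\lambda(T)\|_p\le K\delta$. Since $\lambda(t)\ge\lambda(\tau)$ for $t\ge\tau$, estimate \eqref{O2} gives
$$
\E_\tau\int_\tau^T\ell\,dt\le K\log(1+R/\delta).
$$
Also $\|\mathcal E\|_{p,2}\le K\delta$, by Lemmas \ref{Lfunnel} and \ref{Lfeedback}. So Lemma \ref{GF}(ii) yields $\|\mathcal E\sqrt\ell\|_{p,1}\le K\Psi(\delta,R)$.

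For the other two terms in \eqref{pointwise}, let $\tau_i=\inf\{t\ge\tau:\lambda(t)\ge2^i\lambda(\tau)\}\wedge T$. Applying \eqref{O1} at each $\tau_i$, we get
$$
\E_\tau\int_\tau^TJ{\bf1}_{\{y\le\lambda\}}\,dt\le K\,\E_\tau\sum_{i\ge0}2^{i+1}\lambda(\tau){\bf1}_{\{\tau_i<T\}}\le K\,\E_\tau\lambda(T).
$$
By Lemma \ref{GF}(i), $\|J{\bf1}_{\{y\le\lambda\}}\|_{p,1}\le K\delta$, and likewise for $J'$. In view of \eqref{feedback} and Lemma \ref{Lfeedback}, we have proved
\begin{equation}\label{twodata}
\|u-u'\|_{p,1}\le K\Psi(\delta,R),\qquad\Big\|\int_0^\cdot(u-u')\,dt\Big\|_{p,\infty}\le K\delta .
\end{equation}
The datum $(0,\varepsilon)$ gives $u'=0$, so in particular $\|u\|_{p,1}<\infty$.

Now let $\xi\in L^p_{\cF_T}(\Omega;\R)$ be arbitrary. Write $\xi=\E\xi+\int_0^T\zeta\,dW$, where $\zeta$ is linear in $\xi$ and $\|\zeta\|_{p,2}\le K\|\xi\|_p$. Take bounded processes $\zeta^i\to\zeta$ in $\|\cdot\|_{p,2}$, and $\varepsilon^i\downarrow0$. By \eqref{twodata}, the corresponding controls converge in $\|\cdot\|_{p,1}$ to a limit $u$ that does not depend on the approximation. By \eqref{miss}, $\int_0^Tu\,dt=\xi-\E\xi$. Set $S_0\xi=u+\E\xi/T$. Passing to the limit in \eqref{twodata} gives \eqref{S0a} and \eqref{S0b}. \qed

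\section{The Optimal Modulus for System \eqref{sys}}

We transfer Theorem \ref{integrator} to \eqref{sys} by linear operations only, so that the logarithm is paid once. The following hypothesis splits the state space into directions controlled through the drift alone and directions controlled through the diffusion. Projections of $\R^n$ act on $\R^{nd}$ block by block.

\medskip
{\bf(H3)} There are constant orthogonal projections $P$ and $Q=I-P$ of $\R^n$, and processes $F$ and $G$ with values in $\R^{m\times n}$ and $\R^{m\times nd}$, such that $BG$ and $DG$ are bounded and
$$
BF=Q,\qquad DF=0,\qquad PDG=P.
$$

\begin{lemma}\label{transfer}
Let {\rm(H1)} and {\rm(H3)} hold, and let $1<p<\infty$. There are bounded linear maps $\T_1$ on $L^p_{\cF_T}(\Omega;\R^n)$ and $\T_2$ on $L^p_\bF(\Omega;L^1(0,T;\R^n))$, whose values are pairs $(x,u)\in P\R^n\times\cU^p[0,T]$, such that
$$
PX(T;\T_1\xi)=P\xi,\qquad X(T;\T_2v)=Q\int_0^Tv\,dt,\qquad\|X(\cdot\,;\T_2v)\|_{p,\infty}\le K\Big\|\int_0^\cdot v\,dt\Big\|_{p,\infty}.
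$$
\end{lemma}

\begin{proof}
Let $\xi$ and $v$ be given. For $V\in L^p_\bF(\Omega;L^2(0,T;Q\R^n))$, consider the linear BSDE in $P\R^n$
$$
dY=P\big[A(Y+V)+BGz\big]dt+Z\,dW,\qquad Y(T)=P\xi,\qquad\text{where }z=Z-PC(Y+V).
$$
Put $g=Q[C(Y+V)+DGz]$. The coefficients are bounded. By the $L^p$ theory of BSDEs \cite{BDHPS}, there is a unique solution, and for all $s\in[0,T]$,
\begin{equation}\label{bsde}
\|Y{\bf1}_{[s,T]}\|_{p,\infty}+\big\|(|z|+|g|){\bf1}_{[s,T]}\big\|_{p,2}\le K\big(\|\xi\|_p+\|V{\bf1}_{[s,T]}\|_{p,2}\big).
\end{equation}
Let $\lambda$ be a deterministic continuous function on $[0,T)$ with $\lambda\ge\Lambda>0$, and solve
$$
dU=-\lambda U\,dt+g\,dW,\qquad U(0)=0 .
$$
Integration by parts gives $|U|\le2\sup_t|\int_0^tg\,dW|$. It\^o's formula for $|U|^2$ and BDG then give
$$
\|U\|_{p,\infty}+\sqrt\Lambda\,\|U\|_{p,2}\le K\|g\|_{p,2},
$$
with $K$ independent of $\lambda$. Fix $\Lambda$ so large that $V\mapsto Q\int_0^\cdot v\,dt+U$ is a contraction for $\|\cdot\|_{p,2}$. Its fixed point is linear in $(\xi,v)$, and
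\begin{equation}\label{fixed}
\|Y\|_{p,\infty}+\|V\|_{p,\infty}+\|U\|_{p,\infty}+\|z\|_{p,2}\le K\Big(\|\xi\|_p+\Big\|\int_0^\cdot v\,dt\Big\|_{p,\infty}\Big).
\end{equation}
Set
$$
X=Y+V,\qquad x=Y(0),\qquad u=Gz+F\big(v-\lambda U-AX-BGz\big).
$$
By (H3),
$$
AX+Bu=P(AX+BGz)+Qv-\lambda U,\qquad CX+Du=Z+g .
$$
So $X$ solves \eqref{sys} on $[0,T)$ with $X(0)=x$. Estimate \eqref{fixed} and $\|v\|_{p,1}$ control every term of $\|u\|_{\cU^p}$, except possibly $\|\lambda U\|_{p,1}$.

To obtain $\T_1$, take $v=0$ and $\lambda\equiv\Lambda$.

To obtain $\T_2$, take $\xi=0$ and the Brownian bridge type gain $\lambda(t)=\Lambda+1/(T-t)$; compare \cite[Theorem 1.3]{LYZ}. Then
$$
U(t)=\int_0^te^{-\Lambda(t-s)}\,\frac{T-t}{T-s}\,g(s)\,dW(s).
$$
By \eqref{bsde} and \eqref{fixed}, $\|g{\bf1}_{[s,T]}\|_{p,2}\le K\sqrt{T-s}\,\|v\|_{p,1}$. Splitting the integral at the points where $T-s=2^i(T-t)$, we get
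$$
\|U(t)\|_p\le K\sum_{i\ge0}2^{-i}\sqrt{2^{i+1}(T-t)}\;\|v\|_{p,1}\le K\sqrt{T-t}\,\|v\|_{p,1}.
$$
Hence $\|\lambda U\|_{p,1}\le K\|v\|_{p,1}$, and $X(t)\to Q\int_0^Tv\,dt$ in $L^p$ as $t\uparrow T$.
\end{proof}

\begin{theorem}\label{upper}
Let {\rm(H1)} and {\rm(H3)} hold, and let $1<p<\infty$. Suppose that every $x\in P\R^n$ can be steered to $0$ by a control in $\cU^p[0,T]$. Then there is a steering map $S$ with $S0=0$ such that, for all $\xi,\xi'$,
\begin{equation}\label{main}
\begin{aligned}
\|S\xi-S\xi'\|_{\cU^p}&\le K\,\Psi\big(\|\xi-\xi'\|_p,\ \|\xi\|_p+\|\xi'\|_p\big),\\
\|X(\cdot\,;0,S\xi)-X(\cdot\,;0,S\xi')\|_{p,\infty}&\le K\|\xi-\xi'\|_p .
\end{aligned}
\end{equation}
If $P=I$, then $S$ can be taken bounded and linear.
\end{theorem}

\begin{proof}
The map $\mathbb L\xi=\xi-X(T;\T_1\xi)$ is bounded and linear on $L^p_{\cF_T}(\Omega;\R^n)$, and $Q\mathbb L\xi=\mathbb L\xi$. Therefore the pair
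$$
(x,u)=\T_1\xi+\T_2S_0(\mathbb L\xi)
$$
satisfies $X(T;x,u)=\xi$. By Lemma \ref{transfer} and Theorem \ref{integrator}, $u$ obeys the first estimate in \eqref{main}, while $X(\cdot\,;x,u)$, and hence $x$, is Lipschitz in $\xi$. Using a basis of $P\R^n$, choose a linear map $x\mapsto u_x\in\cU^p[0,T]$ with $X(T;x,u_x)=0$. Then $S\xi=u-u_x$ has the required properties. If $P=I$, then $\mathbb L=0$ and $S$ is linear.
\end{proof}

\subsection{The case $D=0$}

\begin{corollary}\label{D0}
Let {\rm(H1)} hold and $1<p<\infty$. Suppose that $D=0$ and $\rank B(t)=n$ for a.e.\ $t$, a.s. Then \eqref{sys} is $L^p$-exactly controllable by $\cU^p[0,T]$, it has a steering map satisfying \eqref{main}, and there are $c,K>0$ such that
\begin{equation}\label{sharp}
c\,\delta\sqrt{\log(e/\delta)}\le\omega_*(\delta)\le K\,\delta\sqrt{\log(e/\delta)},\qquad0<\delta\le1.
\end{equation}
\end{corollary}

\begin{proof}
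Hypothesis (H2) holds with $\vartheta=1$. Hypothesis (H3) holds with $P=0$, $G=0$ and $F=B^\top(BB^\top)^{-1}$. Apply Theorems \ref{lower} and \ref{upper}.
\end{proof}

This covers all the systems of \cite[Theorem 3.2]{WYYY}, and it allows $q=p$ there.

\subsection{The case of constant coefficients}

Here (H3) follows from controllability, and the classification is complete.

\begin{theorem}\label{const}
Let $A,B,C,D$ be constant matrices, let $1<p<\infty$, and suppose that \eqref{sys} is $L^p$-exactly controllable by $\cU^p[0,T]$.

{\rm(i)} If $\rank D=nd$, there is a bounded linear steering map.

{\rm(ii)} If $\rank D<nd$, there is a steering map satisfying \eqref{main}, and \eqref{sharp} holds. In particular, no steering map is Lipschitz on the unit ball.
\end{theorem}

Part (i) is essentially contained in the constructions of \cite{Peng} and \cite[Section 3.2]{WYYY}; the new statement is (ii).

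\begin{proof}
In case (i), (H3) holds with $P=I$, $F=0$ and $G=D^\top(DD^\top)^{-1}$, so Theorem \ref{upper} applies.

In case (ii), (H2) holds. By Theorems \ref{lower} and \ref{upper}, it suffices to verify (H3). Let $Q$ be the orthogonal projection onto $B(\ker D)$. Then a constant matrix $F$ with $BF=Q$ and $DF=0$ exists. Also $\ker D\subseteq\ker PB$, so
\begin{equation}\label{PB}
|PBv|\le K|Dv|,\qquad v\in\R^m.
\end{equation}
It remains to show that $PD$ maps $\R^m$ onto $(P\R^n)^d$. If it does not, there is a unit vector $z\in(P\R^n)^d$ with $D^\top z=0$. For $t<T$, let
$$
\xi_t=(T-t)^{-1/2}\int_t^Tz\,dW .
$$
This is a Gaussian vector in $P\R^n$ whose law does not depend on $t$, and $\E|\xi_t|^2=1$.

The space $\cU^p[0,T]$ is complete, since $u\mapsto(Bu,Du)$ identifies it with a closed subspace of the product of $L^p_\bF(\Omega;L^1(0,T;\R^n))$ and $L^p_\bF(\Omega;L^2(0,T;\R^{nd}))$. By the open mapping theorem, $\xi_t$ is reached from $0$ by a control $u$ with $\|u\|_{\cU^p}\le K$, uniformly in $t$. Now $\xi_t$ is orthogonal to $X(t)$ and to $\int_t^TDu\,dW$. By H\"older's inequality, \eqref{apriori} and \eqref{PB},
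$$
1=\E\Big\langle\xi_t,\int_t^T(AX+PBu)\,ds+\int_t^TCX\,dW\Big\rangle\le K\sqrt{T-t}.
$$
This is impossible for $t$ close to $T$.
\end{proof}

The following example shows that case (ii) includes systems in which $D$ is neither zero nor surjective.

\begin{example}
Let $n=m=2$ and $d=1$, and consider
$$
dX_1=u_1\,dt,\qquad dX_2=X_1\,dt+u_2\,dW .
$$
Hypothesis (H3) holds with $Q=F=\operatorname{diag}(1,0)$ and $P=G=\operatorname{diag}(0,1)$. With $u_2=0$ the system is the double integrator, so every initial state can be steered to $0$. By Theorem \ref{upper}, the system is $L^p$-exactly controllable by $\cU^p[0,T]$ for every $p\in(1,\infty)$. Since $\rank D=1<2$, its optimal modulus is given by \eqref{sharp}.
\end{example}

We have not determined the optimal modulus for $p=1$, or for time-dependent or random coefficients that do not satisfy both (H2) and (H3), apart from the case $P=I$ of Theorem \ref{upper}.

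\end{document}
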